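# Limits of Lagrangean bounds for stochastic programs with decision dependent uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how tight a scenario decomposition bound can be when investments determine which uncertain parameters are observed. There are $I$ independent sources, each outcome has probability at least $1/m$, and at most $c$ sources are revealed in each of $T$ periods. The profit lies in $[0,1]$, depends only on the revealed parameters, and does not decrease as more are revealed. For this class, the relaxed Lagrangean dual of Goel and Grossmann has worst-case ratio exactly $m^{T-1}$ if $c=1$ and $m^{cT}$ if $c\ge2$. More generally, let each scenario be linked to the others through $D$ arbitrary variables, chosen independently of the profit. For equiprobable outcomes, fixed $m,c,T$, $0\le j<T$ and $(I+1)^{cj}\le D=o(I^{c(j+1)})$, the best attainable ratio tends to $m^{c(T-j)}$. We then extend the symmetry constraints of Goel and Grossmann to sets of $r$ sources. For $c=1$ and $r<T$, the worst-case horizon that a policy needs to come within $1/4$ of the resulting bound is $m^{T-r}$, up to factors polynomial in $m$ and $T$. With all symmetry constraints and $c=1$, a horizon of $O(mT^3)$ suffices, and an example with $T=O(\log^2m)$ requires more than $m/2$ periods.

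## Nomenclature

| Symbol | Meaning |
|---|---|
| $i,\ t,\ \theta$ | Source, time period, scenario |
| $I,\ T,\ c$ | Number of sources, horizon, investments allowed per period |
| $k$ | Total number of investments allowed, $cT$ |
| $1/m$ | Lower bound on the probability of each outcome |
| $b^\theta_{i,t}$ | Whether source $i$ is revealed in period $t$, scenario $\theta$ |
| $z_t^{\theta,J}$ | Whether all sources in $J$ are still unrevealed after period $t$, scenario $\theta$ |
| $A_t$ | Set of sources revealed in periods $1,\dots,t$ |
| $\pi(B,\theta)$ | Profit when the set $B$ has been revealed |
| $\phi,\ \phi_F,\ \phi_r$ | Optimal value, bound from linking scheme $F$, bound from symmetry level $r$ |

## 1. Introduction

In many planning problems an uncertain parameter is observed only after an investment has been made in its source. Jonsbråten et al. [16] introduced stochastic programs of this kind. Goel and Grossmann [10] model them with conditional non-anticipativity constraints, and prove that these constraints are needed only between scenarios that differ in one source. Further reductions are given by Boland et al. [3] and by Apap and Grossmann [1].

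Goel and Grossmann also adapt the dual decomposition of Carøe and Schultz [5]. They drop the conditional constraints and dualize a family of redundant equalities, which state that two neighbouring scenarios agree on whether they have been distinguished. They argue informally that this symmetry should push the other decisions towards non-anticipativity, and they report root gaps below $0.22\%$. Gupta and Grossmann [11] dualize linearized conditional constraints, and later [12] keep some of them inside groups of scenarios.

The work closest to ours is that of Catalán and Canut-de-Bon [6]. Within the information relaxation framework of Brown et al. [4], they construct penalties from the event that no source in a given set has been observed. They prove that their largest family is exact, give conditions under which smaller families are exact, and separate the families by examples. We are not aware of earlier work that determines the worst-case gap as a function of the number of linking variables.

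In this paper we ask how far the bound of [10] can be improved. We give two answers for independent sources and a bounded, monotone terminal profit.

The first concerns all reformulations that keep one subproblem per scenario and are chosen independently of the profit. For equiprobable outcomes and many sources, the best worst-case ratio is a step function of the number of linking variables. Each step improves the ratio by $m^c$ and costs a factor of order $I^c$ in size (Theorems 1 and 2).

The second concerns the symmetry argument itself. Once it is extended to sufficiently large sets of sources, the argument is correct in a precise sense: for fixed $c$, a relaxed solution can be rounded to a policy with a polynomially longer horizon (Theorem 3). For $c=1$ we determine, up to polynomial factors, the loss from using smaller sets. We also show that the linear dependence on $m$ is necessary up to polylogarithmic factors (Theorem 4).

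Sections 2–5 give the background, the problem, the notation and the relaxations. Section 6 determines the worst-case ratios. Section 7 presents the rounding algorithm, and section 8 the example that limits it.

## 2. Background

Suppose that each scenario has finitely many feasible plans and that some linear constraints between scenarios are dualized. The Lagrangean dual has the same value as the problem in which each scenario chooses a probability distribution over its plans and the dualized constraints hold in expectation (Geoffrion [9]). We always use this primal form.

We also use the following published facts.

**(F1)** There is an absolute constant $C_0$ with the following property. Let $P_M$ be the empirical distribution of $M$ independent samples from a distribution $P$ on a finite set $\Omega$. Let $\Omega_0\subseteq\Omega$, and let $\mathcal V$ be a linear space of real functions on $\Omega$ of dimension at most $V$, where $V\ge1$. Then
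$$E\sup_{f\in\mathcal V}\big|(P_M-P)(\{f>0\}\cap\Omega_0)\big|\le C_0\sqrt{V/M}.$$
These sets have VC dimension at most $V$ [7], so this is a case of [21, Theorem 8.3.23].

**(F2)** Consider a finite connected network with conductances $C(x,y)$, a start vertex and an absorbing sink. A walk moves from $x$ to $y$ with probability $C(x,y)/W(x)$, where $W(x)\ge\sum_yC(x,y)$, and otherwise stays at $x$. Let $v$ be the voltage of a unit current from the start to the grounded sink, and let $R$ be the effective resistance. The expected number of steps taken from $x$ is $W(x)v(x)\le W(x)R$. The probability of entering the sink along an edge equals the current in that edge. The current minimizes the energy $\sum f^2/C$ among unit flows $f$, and its energy is $R$ [17, Chapter 2].

**(F3)** For integers $\Delta,\gamma\ge3$ there is a $\Delta$-regular graph with girth at least $\gamma$ and at most $4\Delta^\gamma$ vertices (Erdős and Sachs [8]).

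**(F4)** A binomial variable $X$ satisfies $P(X\ge(1+\delta)EX)\le\exp(-\delta^2EX/3)$ for $0<\delta\le1$, and $P(X\ge x)\le2^{-x}$ for $x\ge6EX$ [18, Theorem 4.4].

## 3. Problem description

Each source $i\in\mathcal I=\{1,\dots,I\}$ has a parameter $\theta_i$ with at least two possible outcomes. The parameters are independent, and every outcome has probability at least $1/m$, where $m\ge2$ is an integer. The scenarios are all the vectors $\theta$, with probabilities $p(\theta)$. We call the sources *uniform* if each has $m$ equiprobable outcomes.

In each period the decision-maker invests in at most $c$ sources and then observes their parameters. If $B$ is the set revealed at the end of the horizon, the profit is $\pi(B,\theta)\in[0,1]$. We assume that $\pi(B,\theta)$ depends on $\theta$ only through $\theta_B$ and is nondecreasing in $B$. For example, it may be the value of the best project that can be built from the appraised sources.

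The expected profit is to be maximized, so relaxations give upper bounds. Since $\pi$ does not involve time, the same instance can be considered with different horizons.

## 4. Notations and definitions

A *plan* is a sequence $u=(U_1,\dots,U_T)$ of disjoint sets of at most $c$ sources. We write $A_t=U_1\cup\dots\cup U_t$, $A_0=\emptyset$ and $k=cT$. A plan is *full* if $|A_T|=k$. The set of sources on which $\theta$ and $\theta'$ differ is $\mathcal D(\theta,\theta')$.

A *linking scheme of size $D$* assigns to every scenario $\theta$ an arbitrary map $F^\theta$ from plans to $\mathbb R^D$. Its coordinates are the variables through which the subproblem of $\theta$ is coupled to the others. They may be nonlinear in the decisions and may differ between scenarios.

A *local law* assigns to every $\theta$ a probability distribution $q(\cdot,\theta)$ on subsets of $\mathcal I$, such that $q(B,\theta)$ depends only on $B$ and $\theta_B$. This is a discrete form of the local sets of Schramm and Sheffield [19]. The same objects underlie the partition bound of Jain and Klauck [15], which Harsha et al. [13] relate to decision trees for Boolean functions under product distributions. Our concern is with nested sequences of local laws and general profits.

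For $0\le j\le T$ we define
$$\bar\pi_j(B,\theta)=\max\{\pi(B\cup U,\theta):|U|\le c(T-j)\}.$$
This is the profit obtainable from $B$ if the last $T-j$ periods are planned with perfect information.

## 5. Model

Let $z_t^{\theta,J}=\prod_{i\in J}\big(1-\sum_{\tau\le t}b^\theta_{i,\tau}\big)$. With binary variables $b$, and with each constraint imposed for all values of its free indices, the problem is

$$(P)\qquad \phi(T)=\max\sum_\theta p(\theta)\,w^\theta$$
$$\sum_i b^\theta_{i,t}\le c,\qquad\sum_t b^\theta_{i,t}\le1\tag{1}$$
$$w^\theta\le\pi(B,\theta)+\sum_{i\notin B}\sum_t b^\theta_{i,t}\qquad(B\subseteq\mathcal I)\tag{2}$$
$$b^\theta_{i,1}=b^{\theta'}_{i,1}\tag{3}$$
$$z_t^{\theta,\mathcal D(\theta,\theta')}=1\ \Rightarrow\ b^\theta_{i,t+1}=b^{\theta'}_{i,t+1}\qquad(t<T).\tag{4}$$

By monotonicity, (2) is equivalent to $w^\theta\le\pi(A_T,\theta)$. Up to the sign of the objective, $(P)$ is an instance of the model of [10]. A family of plans $(u^\theta)$ that satisfies (3) and (4) is a *policy*. Randomizing over policies does not increase $\phi(T)$.

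If a policy avoids $J$ through period $t$ in scenario $\theta$, and $\mathcal D(\theta,\theta')\subseteq J$, then by induction its plans in $\theta$ and $\theta'$ agree through period $t$. Hence every policy satisfies the *symmetry constraints of level $r\ge1$*,
$$z_t^{\theta,J}=z_t^{\theta',J}\qquad\text{whenever }\mathcal D(\theta,\theta')\subseteq J,\ |J|\le r.\tag{5}$$
This observation is essentially Proposition 1 of [10] and Lemma 2 of [6].

A *relaxed solution* is a family of distributions $P^\theta$ on plans. Its value is $\sum_\theta p(\theta)E_{P^\theta}\pi(A_T,\theta)$. We consider two bounds.

- $\phi_r(T)$ is the largest value of a relaxed solution that satisfies (3) and (5) in expectation.
- $\phi_F(T)$ is the largest value of a relaxed solution for which $(E_{P^\theta}F^\theta)_\theta$ lies in the convex hull of the vectors $(F^\theta(u^\theta))_\theta$ of policies.

For $r=1$, (5) is constraint (22) of [10], so $\phi_1$ is the relaxed Lagrangean dual of that paper. The bound $\phi_F$ results from dualizing every linear constraint on the linking variables that is valid for all policies. In particular, $\phi_r\ge\phi_F$ for the scheme that consists of the variables $z_t^{\theta,J}$ with $|J|\le r$. That scheme has size at most $T(I+1)^r$.

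## 6. Worst-case ratios

Let the sources be uniform, let $I\ge k$, and let $\nu$ be the uniform distribution on full plans. A *target* is a pair $(u,a)$, where $u$ is a full plan and $a$ assigns an outcome to each of its $k$ sources. The target *matches* $\theta$ if $\theta$ agrees with $a$. A list of targets defines a profit: $\pi(B,\theta)=1$ if $B$ contains the sources of a matching target, and $\pi(B,\theta)=0$ otherwise.

**Proposition 1.** *Let $F$ have size $D$. Draw $M$ independent targets, with $u\sim\nu$ and $a$ uniform. Discard a fraction $\delta$ of them, by any rule, and let the rest define the profit. Then*
$$E\,\phi_F(T)\ge1-m^k\Big(C_0\sqrt{(D+1)/M}+E\delta\Big).$$

*Proof.* Fix the draw and a scenario $\theta$. Call a plan *winning* if it belongs to a retained target that matches $\theta$. Let $\eta=\eta(\theta)$ be the largest $\nu$-measure of a set $\{u:f(F^\theta(u))>0\}$, with $f$ affine, that contains no winning plan.

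We claim that some distribution $P^\theta$ satisfies $E_{P^\theta}F^\theta=E_\nu F^\theta$ and gives the winning plans probability at least $1-\eta$. If there is no winning plan, then $\eta=1$ and we take $\nu$.

Otherwise fix $\lambda\in\mathbb R^D$. Let $\beta$ and $\beta'$ be the maxima of $\lambda\cdot F^\theta$ over winning plans and over full plans. The set $\{\lambda\cdot F^\theta>\beta\}$ has measure at most $\eta$, so
$$\lambda\cdot E_\nu F^\theta\le(1-\eta)\beta+\eta\beta'.$$
The right hand side is the support function of the polytope
$$(1-\eta)\operatorname{conv}F^\theta(\text{winning plans})+\eta\operatorname{conv}F^\theta(\text{full plans}).$$
This polytope therefore contains $E_\nu F^\theta$, which proves the claim.

Using one fixed plan in all scenarios is a policy. Hence these distributions are feasible for $\phi_F$, and $\phi_F(T)\ge1-\sum_\theta p(\theta)\eta(\theta)$.

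A random target matches $\theta$ with probability $m^{-k}$, independently of its plan. If a set $H$ contains no winning plan, the event "the target matches $\theta$ and $u\in H$" has probability $m^{-k}\nu(H)$ and empirical frequency at most $\delta$. By (F1), $m^{-k}E\eta(\theta)\le C_0\sqrt{(D+1)/M}+E\delta$. □

**Theorem 1.** *Let the sources be uniform, let $I\ge k$, and let $F$ be any linking scheme of size $D$.*

*(a) For each $0\le j<T$ there is a 0–1 profit such that*
$$\phi(T)\le m^{-c(T-j)},\qquad\phi_F(T)\ge1-(C_0+1)\,m^k\Big((D+1)(k^2/I)^{c(j+1)}\Big)^{1/3}.$$

*(b) Fix $m,c,T$, an integer $0\le r<k$ and constants $C,\varepsilon>0$. If $D\le CI^r$ and $I$ is large enough, there is a 0–1 profit such that*
$$\phi_F(T)\ge1-\varepsilon,\qquad\phi(T')\le cT'\,m^{r-k}\quad\text{for every horizon }T'.$$

*Proof.* (a) Put $h=c(j+1)$, $\gamma=(k^2/I)^h$, $x=((D+1)\gamma)^{1/3}$ and $M=\lceil x/\gamma\rceil$. Draw $M$ targets and discard each one that shares at least $h$ sources with another.

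Two targets overlap this much with probability at most $\binom kh(k/I)^h\le\gamma$. Thus $E\delta\le(M-1)\gamma\le x$. Also $(D+1)/M\le x^2$. By Proposition 1, some draw gives the stated bound on $\phi_F$.

A policy with horizon $T$ earns a profit only if its plan is full and $A_T$ is the source set of a retained matching target. The set $A_{j+1}$ is determined by the observations in the first $j$ periods. If it has $h$ elements, it lies in at most one retained target. That target has $k-cj$ sources outside $A_j$, and their parameters are independent of those observations. It therefore matches with conditional probability at most $m^{-(k-cj)}$.

(b) Draw $M=\lceil(2C_0m^k/\varepsilon)^2(D+1)\rceil=O(I^r)$ targets and keep them all. By Proposition 1 and Markov's inequality, $\phi_F(T)\ge1-\varepsilon$ with probability at least $1/2$. By Lemma 1 (Appendix A), with probability $1-O(1/I)$, every set of $N\le m^k$ sources meets at most $N$ targets in more than $r$ sources. Fix a draw with both properties.

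The claim is trivial if $cT'>m^k$. Otherwise, expose the observations of a policy one at a time. A target *opens* at the step in which its $(r+1)$-th source is observed. Just before this step, $k-r$ of its sources are unobserved, so it matches with conditional probability at most $m^{r-k}$. At most $cT'$ targets open, and a profit requires an opened matching target. □

The next theorem shows that part (a) cannot be improved.

**Theorem 2.** *Let $0\le j\le T$, and let $F$ consist of the indicators of all possible prefixes $(U_1,\dots,U_j)$. This scheme has size at most $(I+1)^{cj}$, and every instance of section 3 satisfies*
$$\phi_F(T)\le m^{c(T-j)}\phi(T).$$

*Proof.* There are at most $(I+1)^c$ choices for each $U_t$, which gives the size. In a solution feasible for $\phi_F$, the prefix has, in every scenario, the distribution generated by one randomized policy. The value of the solution is thus at most $E\bar\pi_j(A_j,\theta)$ under that policy.

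Follow the policy for $j$ periods. Then form $\theta'$ by keeping $\theta_{A_j}$ and sampling the other parameters afresh. Use the remaining periods to reveal a set $U$ that attains $\bar\pi_j(A_j,\theta')$.

The pairs $(A_j,\theta')$ and $(A_j,\theta)$ have the same distribution. Given the prefix and $\theta'$, the true scenario agrees with $\theta'$ on $U$ with probability at least $m^{-c(T-j)}$. Since profits are nonnegative, the new policy earns at least $m^{-c(T-j)}E\bar\pi_j(A_j,\theta)$. □

**Corollary 1.** *Fix $m,c,T$, and take suprema over instances with $\phi(T)>0$.*

*(a) For uniform sources, $0\le j<T$ and $(I+1)^{cj}\le D=o(I^{c(j+1)})$,*
$$\lim_{I\to\infty}\ \inf_{F\text{ of size }D}\ \sup_\pi\ \frac{\phi_F(T)}{\phi(T)}=m^{c(T-j)}.$$

*(b) The supremum of $\phi_1(T)/\phi(T)$ over all instances is $m^{T-1}$ if $c=1$, and $m^{cT}$ if $c\ge2$.*

*Proof.* Part (a) combines Theorems 1(a) and 2. For (b), take $j=1$ if $c=1$ and $j=0$ otherwise. The level 1 scheme has size $O(I)=o(I^{c(j+1)})$, so Theorem 1(a) gives the lower bound; the case $c=T=1$ is trivial. The proof of Theorem 2 gives the upper bound, because for $c=1$ constraint (3) makes the distribution of $U_1$ independent of $\theta$. □

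Three remarks are in order.

1. The ratios in Corollary 1(b) stay the same if the symmetry constraints are omitted. They also stay the same if every valid linear inequality in $b$ is dualized, including the big-M constraints between neighbouring scenarios. For $c\ge2$ they equal the ratio of the perfect information bound.
2. Penalties that are polynomials of degree $r$ in the decisions of a scenario use $O(I^r)$ linking variables. Theorem 1 covers all of them, however their coefficients depend on the instance.
3. The scheme itself must be chosen before the profit. Otherwise the single variable $F^\theta(u)=\pi(A_T,\theta)$ would close the gap.

## 7. Rounding algorithm

For $c=1$, the symmetry constraints of level 2 are an exact formulation of non-anticipativity. To see this, let a family of plans satisfy them, and change one parameter $i\notin A_t(\theta)$ to obtain $\theta'$. The sets $J=\{i,i'\}$ with $i'\notin A_t(\theta)$ show that $A_t(\theta')\subseteq A_t(\theta)$, and the reverse inclusion follows in the same way. Thus $A_t$ is constant on the scenarios that agree with $\theta$ on $A_t(\theta)$.

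If two of these scenarios had different sets $U_{t+1}$, those sets would be disjoint. A third scenario could then agree with each of the two on its own set $A_{t+1}$, which is a contradiction. For $c=1$ and $r\ge2$, the gap of $\phi_r$ is therefore caused entirely by convexification. We now bound its effect for any $c$.

**Proposition 2.** *If a relaxed solution satisfies (5) in expectation and $ct<r$, then $q_t(B,\theta)=P^\theta(A_t=B)$ is a local law. Conversely, if every $q_t$ is local, then (5) holds in expectation at every level.*

*Proof.* Fix a source $i$ and a set $U\not\ni i$ with $|U|\le ct$. By inclusion and exclusion,
$$P^\theta(U\subseteq A_t,\ i\notin A_t)=\sum_{V\subseteq U}(-1)^{|V|}\,P^\theta\big(A_t\cap(V\cup\{i\})=\emptyset\big).$$
By (5), this does not depend on $\theta_i$. For $B\not\ni i$, neither does
$$q_t(B,\theta)=\sum_{U\supseteq B,\ i\notin U,\ |U|\le ct}(-1)^{|U\setminus B|}\,P^\theta(U\subseteq A_t,\ i\notin A_t).$$
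For the converse, note that $\sum_{B\cap J=\emptyset}q_t(B,\theta)$ does not depend on $\theta_J$. □

Locality concerns one period at a time. The transition from $A_t$ to $A_{t+1}$ may still depend on unobserved parameters, so a policy cannot simply imitate it. We use these transitions only to certify that a certain random walk is fast. The idea of a walk that may step backwards is due to Sinclair and Jerrum [20]. Flows on sets of observed variables also appear in the learning graphs of Belovs [2].

Suppose that $q_1,\dots,q_j$ are local, and let $\eta>0$. The state of the walk is a pair $(t,B)$ with $0\le t\le j$ and $|B|\le ct$, where $B$ has already been revealed. Only moves to such pairs are listed below.

**Step 1.** *Initialization:* Start at $(0,\emptyset)$.

**Step 2.** *Selection:* At $(t,B)$, choose one of the following with probability proportional to its weight.

- If $t>0$: a *retreat* to $(t-1,B')$, where $B'\subseteq B$ and $|B\setminus B'|\le c$. Each has weight $q_t(B,\theta_B)$.
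- If $t<j$: a *guess* $(B',a)$, where $B'\supseteq B$, $|B'\setminus B|\le c$, and $a$ assigns outcomes to $B'\setminus B$. Its weight is $q_{t+1}(B',(\theta_B,a))$.
- If $t=j$: an *exit*, with weight $\eta\,q_j(B,\theta_B)$.

**Step 3.** *Execution:* On an exit, stop and return $B$. On a retreat, move. On a guess, reveal the sources of $B'\setminus B$ that are not yet known, and move to $(t+1,B')$ if the guess is correct. Go to step 2.

All weights depend only on observed parameters, and each iteration takes at most one period.

**Proposition 3.** *Let $j\ge1$ and $0<\varepsilon\le1$, and suppose that the laws $q_1,\dots,q_j$ of a relaxed solution are local. Put $\eta=\varepsilon^2/(4j)$. In every scenario, the expected number of iterations is at most $5\varepsilon^{-2}j^2(8mj)^c$, and the law of the returned set is within total variation distance $\varepsilon/4$ of $q_j(\cdot,\theta)$.*

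*Proof.* See Appendix B. □

**Theorem 3.** *Let $r\ge1$, $0<\varepsilon\le1$ and $j=\min\{T,\lfloor(r-1)/c\rfloor\}$. Every instance of section 3 satisfies $\phi(T')\ge\phi_r(T)-\varepsilon$, where*
$$T'=\big\lceil20\,\varepsilon^{-3}T^2(8mT)^c\big\rceil+(T-j)\big\lceil m^{c(T-j)}\ln(2/\varepsilon)\big\rceil.$$

*Proof.* Take an optimal solution for $\phi_r(T)$. Its value is at most $E\bar\pi_j(A_j,\theta)$, and $q_1,\dots,q_j$ are local by Proposition 2. Run the walk to obtain $B$, or put $B=\emptyset$ if $j=0$. By Proposition 3,
$$E\bar\pi_j(B,\theta)\ge\phi_r(T)-\varepsilon/4.$$
By Markov's inequality, the walk lasts longer than the first term of $T'$ with probability at most $\varepsilon/4$.

Next consider all pairs $(U,a)$, where $U\subseteq\mathcal I\setminus B$, $|U|\le c(T-j)$, and $a$ assigns outcomes to $U$. Rank them by $\pi(B\cup U,(\theta_B,a))$. Repeatedly take the best pair that no observation contradicts, reveal $U$, and stop if $a$ is confirmed. At that point the profit is at least $\bar\pi_j(B,\theta)$.

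Each trial takes at most $T-j$ periods. By independence, it succeeds with conditional probability at least $m^{-c(T-j)}$. Hence this phase lasts longer than the second term of $T'$ with probability at most $\varepsilon/2$. Since profits lie in $[0,1]$, stopping after $T'$ periods loses at most a further $3\varepsilon/4$. □

**Corollary 2.** *Let $c=1$. For given $m$ and $T$, let $T^*(r)$ be the least $T'$ such that $\phi(T')\ge\phi_r(T)-1/4$ for all instances. Then*
$$\tfrac12m^{T-r}\le T^*(r)\le O\big(Tm^{T-r+1}+mT^3\big)\qquad\text{for }1\le r<T,$$
*and $T^*(r)=O(mT^3)$ for $r>T$.*

*Proof.* Apply Theorem 1(b) to the level $r$ scheme, and apply Theorem 3, both with $\varepsilon=1/4$. □

Thus neighbouring scenarios suffice for the model, but a polynomial horizon guarantee for the dual requires symmetry on sets of $T-O(\log T)$ sources.

## 8. An example for all symmetry constraints

Theorem 1(b) gives no information when $r\ge cT$. We now show that the dependence on $m$ in Corollary 2 persists at every level.

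**Theorem 4.** *Let $m\ge4$ be a power of two and let $K$ be a positive integer. There is an instance with $c=1$, a 0–1 profit, sources with $2$ or $m$ equiprobable outcomes, and a horizon $T=O(K\log^2m)$, such that*
$$\phi_r(T)\ge1-1/K\quad\text{for every }r,\qquad\phi(m/2)\le1/m.$$

### 8.1. Construction

Write $m=2^\mu$, and put $g=2\mu$, $\kappa=g\mu$, $\ell=50(\kappa+1)$ and $d=3\ell/5$. Identify $\mathbb F_2^\kappa$ with $(\mathbb F_2^\mu)^g$.

The instance has a pool of binary sources. A *key* $x$ is an ordered set of $\ell$ pool sources, together with a function $f^x(\theta)=(f^x_1,\dots,f^x_g)\in(\mathbb F_2^\mu)^g$ of their parameters.

The other sources are the vertices of $g$ disjoint copies of a graph, with parameters in $\mathbb F_2^\mu$. Each edge $e=\{y,y'\}$ has a constant $\sigma_e\in\mathbb F_2^\mu$, and its *value* is $\theta_y+\theta_{y'}+\sigma_e$.

**Proposition 4.** *There are a pool, a finite list of keys and probability weights $\omega_x$ such that:*

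*(i) for every $\theta$, $f^x(\theta)$ is exactly uniform when $x\sim\omega$;*

*(ii) for every key $x$, conditional on any $d$ of its parameters, $f^x$ takes each value with probability at most $2m^{-g}$;*

*(iii) any set of at most $m/2$ sources meets at most $m/2$ keys in more than $d$ sources.*

*There are also a $\Delta$-regular graph of girth at least $m$, with $n$ vertices and edge set $\mathcal E$, and constants $\sigma_e$, such that for all vertex parameters and all $a\in\mathbb F_2^\mu$:*

*(iv) at most $(1+1/g)|\mathcal E|/m$ edges have value $a$;*

*(v) each edge of value $a$ can be assigned to one of its endpoints so that no vertex receives more than $6\Delta/m$ edges.*

*Proof.* See Appendix C. □

Set $\pi(B,\theta)=1$ if $B$ contains a key $x$ and, for each $i\le g$, both endpoints of an edge of value $f^x_i(\theta)$ in copy $i$. Otherwise set $\pi(B,\theta)=0$.

### 8.2. A relaxed solution

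The next proposition turns laws that are nested up to a constant factor into laws that are exactly nested. A fixed stock of probability is kept on the intermediate sets. A stream that depends on the scenario can then pass through these sets without changing their probabilities.

**Proposition 5.** *Let $c=1$ and let $C$ be a positive integer. Let $R_1,\dots,R_L$ be local laws, with $R_l$ supported on sets of size $l$ and $R_1$ independent of $\theta$. Suppose that, for every $\theta$ and $l$, there is a random sequence $(i_1,\dots,i_l)$ whose underlying set has law $R_l(\cdot,\theta)$ and which satisfies*
$$P(\{i_1,\dots,i_h\}=B)\le C\,R_h(B,\theta)\qquad\text{for all }B\text{ and }1\le h<l.\tag{6}$$
*Then for every $T\ge CL$ there is a relaxed solution, feasible at all levels, with $q_T\ge(1-CL/T)R_L$.*

*Proof.* Let $l(t)=\min\{\lceil t/C\rceil,L\}$, let $\delta_\emptyset$ be the point mass at the empty set, and define the local laws
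$$q_t=(1-t/T)\,\delta_\emptyset+\frac1T\sum_{\tau\le t}R_{l(\tau)}.$$

Fix $\theta$ and $t$, and take the random sequence of length $l(t)$. In period $t$, move from $B$ to $B\cup\{i\}$ an amount of probability equal to $1/T$ times the probability that the sequence has prefix set $B$ followed by $i$.

The amount leaving $\emptyset$ is $1/T\le q_{t-1}(\emptyset,\theta)$. If $|B|=h$ with $1\le h<l(t)$, the amount leaving $B$ is at most $(C/T)R_h(B,\theta)$ by (6). This is at most $q_{t-1}(B,\theta)$, because $Ch\le t-1$. The moves therefore define transition probabilities that add at most one source.

Inflow and outflow cancel at each nonempty proper prefix, so these transitions carry $q_{t-1}$ to $q_t$. The resulting Markov chain is a distribution on plans. It satisfies (3) because $R_1$ is independent of $\theta$, and (5) by Proposition 2. Finally, $l(\tau)=L$ in at least $T-CL$ periods. □

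### 8.3. Proof of Theorem 4

*The bound.* Put $L=\ell+2g$. For $l\le\ell$, let $R_l$ be the law of the first $l$ sources of a key $x\sim\omega$.

For $1\le i\le g$, consider tuples $(x,e_1,\dots,e_i)$ in which each $e_h$ is an edge of value $f^x_h(\theta)$ in copy $h$. Give each tuple weight $\omega_x(m/|\mathcal E|)^i$, and let $R_{\ell+2i}$ be the induced measure on sets of sources. For $0\le i<g$, obtain $R_{\ell+2i+1}$ from $R_{\ell+2i}$ by adding a uniform vertex of copy $i+1$.

By (i), for each choice of $e_1,\dots,e_i$ the compatible keys have total $\omega$-weight $m^{-i}$. Thus each $R_l$ has total mass one in every scenario. Compatibility involves only the sources in the tuple, so each $R_l$ is local.

Order the sources by listing the key first, then the edges in turn, and then the extra vertex if there is one. Within an edge, list first the endpoint to which (v) assigns it.

By (iv), summing over the last edge of a tuple gives at most $1+1/g$ times the weight of the shorter tuple. By (v), fixing the first endpoint and summing over the second gives at most
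$$\frac m{|\mathcal E|}\cdot\frac{6\Delta}m=\frac{12}n$$
times that weight. Hence (6) holds with $C=33>12(1+1/g)^g$.

Every set in the support of $R_L$ has profit one. Proposition 5 with $T=33KL=O(K\log^2m)$ gives $\phi_r(T)\ge1-1/K$ for all $r$.

*The policies.* Consider a policy with horizon $N=m/2$. A key *opens* when its $(d+1)$-th source is observed. An edge *closes* when its second endpoint is observed. By (iii), at most $N$ keys open. By the girth condition, the closed edges in each copy form a forest, so there are at most $N$ of them.

Number the opened keys, and the closed edges in each copy, in order of occurrence, breaking ties by a fixed rule. Fix $\alpha,\beta_1,\dots,\beta_g\le N$. Let $f$ be the value of key number $\alpha$, and let $Y_i$ be the value of edge number $\beta_i$ in copy $i$. Let $G_t$ be the set of copies in which this edge has closed by period $t$, and let $\mathcal H_t$ be the history.

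Put $X_t=2m^{-g}$ if key number $\alpha$ has not opened by period $t$. Otherwise put
$$X_t=m^{|G_t|-g}\,P\big(f_i=Y_i\text{ for all }i\in G_t\mid\mathcal H_t\big).$$
This process is a supermartingale, by the following cases.

- If the key opens in period $t+1$, its identity is determined by $\mathcal H_t$, exactly $d$ of its sources are known, and $G_{t+1}=G_t$. By (ii), $E[X_{t+1}\mid\mathcal H_t]\le m^{|G_t|-g}\cdot2m^{-|G_t|}=X_t$.
- If the key is open and the chosen edge in copy $i$ closes, then $Y_i$ is uniform and independent of $(\mathcal H_t,f)$. The factors $m$ and $1/m$ cancel.
- In all other cases $X$ is unchanged, or is updated as a conditional probability of the same event.

Consequently, the probability that the chosen key and edges all exist and are compatible is at most $EX_N\le2m^{-g}$. Summing over the indices gives
$$\phi(N)\le2N^{g+1}m^{-g}=m\,2^{-g}=1/m.\qquad\square$$

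## 9. Conclusions

For independent sources and a bounded, monotone terminal profit, we have determined the exact worst-case ratio of the relaxed Lagrangean dual of [10]. For uniform sources we have also determined the limiting ratio of the best profit-independent linking scheme in each range of sizes. In this worst-case sense, no such scheme improves on enforcing the first few periods exactly.

The symmetry constraints do carry substantial information once they are imposed on large sets. With one investment per period, their bound can be approached within any fixed additive error in $O(mT^3)$ periods, and the dependence on $m$ is optimal up to polylogarithmic factors. We do not know whether the power of $T$ is optimal.

These results concern root bounds with one scenario per subproblem, and do not cover scenario grouping or branching. The examples are large and are obtained by random choice, so they do not conflict with the small gaps observed in applications.

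## A. Lemma

**Lemma 1.** *Fix integers $0\le d<\ell$ and $N_0$. Draw $M=O(n^d)$ independent uniform $\ell$-subsets of an $n$-set. With probability $1-O(1/n)$, every set of $N\le N_0$ elements meets at most $N$ of the drawn subsets in more than $d$ elements.*

*Proof.* A drawn subset meets a given $N$-set in more than $d$ elements with probability at most $\binom N{d+1}(\ell/n)^{d+1}$. The probability that this happens for some $N$-set and some $N+1$ of the draws is at most
$$n^NM^{N+1}\cdot O\big(n^{-(d+1)(N+1)}\big)=O(1/n).$$
Sum over $N\le N_0$. □

## B. Proof of Proposition 3

Fix $\theta$. Form a network on the states of the walk and a sink. Join $(t-1,B)$ to $(t,B')$ with conductance $q_t(B',\theta)$ whenever $B\subseteq B'$ and $|B'\setminus B|\le c$. Join $(j,B)$ to the sink with conductance $\eta q_j(B,\theta)$. Omit edges of conductance zero. On the component of $(0,\emptyset)$, the algorithm is the walk of (F2), with incorrect guesses as holding steps.

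*Resistance.* The relaxed solution defines a unit flow to the sink. It sends $P^\theta(A_{t-1}=B,A_t=B')$ along each edge between consecutive layers, and $q_j(B,\theta)$ along each sink edge.

Between layers, the flow in an edge is at most its conductance. Each of the $j$ layers of edges therefore contributes at most one to the energy. The sink edges contribute $1/\eta$. Thus
$$R\le j+1/\eta\le5j/\varepsilon^2.\tag{B.1}$$

*Output.* Let $h$ be the law of the returned set. By (F2), $h$ is the current on the sink edges, so
$$\sum_B\frac{h(B)^2}{\eta\,q_j(B,\theta)}\le R\le j+1/\eta.$$
It follows that $\sum_B(h-q_j)^2/q_j\le\eta j$. By the Cauchy–Schwarz inequality, the total variation distance is at most $\frac12\sqrt{\eta j}=\varepsilon/4$.

*Total weight.* For $0\le x\le c$,
$$\sum_{l\le c-x}\binom{cj}l\le j^{c-x}(1+1/j)^{cj}\le\mathrm e^cj^{c-x}.\tag{B.2}$$
Taking $x=0$ shows that the retreats from one layer have total weight at most $(\mathrm ej)^c$.

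Now consider guesses into layer $t$. Let $y$ be an assignment to $B'$ that differs from $\theta$ in $x$ places. The weight $q_t(B',y)$ occurs at most once for each subset of $B'$ that has at most $c$ elements and contains those places. This requires $x\le c$, and by (B.2) the weight occurs at most $\mathrm e^cj^{c-x}$ times.

Form a random scenario $\theta'$ by independently keeping each $\theta_i$ with probability $j/(j+1)$, and otherwise choosing uniformly among its other outcomes. Since $|B'|\le cj$ and each source has at most $m$ outcomes,
$$P(\theta'_{B'}=y)\ge\Big(\frac j{j+1}\Big)^{cj}\big(j(m-1)\big)^{-x}\ge\mathrm e^{-c}\big(j(m-1)\big)^{-x}.$$
The guesses into layer $t$ therefore have total weight at most
$$\big(\mathrm e^2j(m-1)\big)^c\sum_{B',y}q_t(B',y)\,P(\theta'_{B'}=y)=\big(\mathrm e^2j(m-1)\big)^c.$$
Here locality shows that the sum is $E\sum_{B'}q_t(B',\theta')=1$.

Adding all layers and the exit weight $\eta\le1$, the total weight is at most
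$$j\big[(\mathrm e^2j(m-1))^c+(\mathrm ej)^c\big]+1\le j(8mj)^c.$$
By (F2) and (B.1), the expected number of iterations is at most $5\varepsilon^{-2}j^2(8mj)^c$. □

## C. Proof of Proposition 4

*The keys.* Choose a binary $\kappa\times\ell$ matrix $H$ such that $y^{\mathsf T}H$ has weight strictly between $2\ell/5$ and $3\ell/5$ for every nonzero $y\in\mathbb F_2^\kappa$. Such a matrix exists: by Hoeffding's inequality, a uniform matrix fails with probability at most $2^{\kappa+1}\mathrm e^{-\ell/50}<1$.

Take a pool of $n_0$ sources. A random key $x$ consists of a uniform sequence $v$ of $\ell$ distinct sources and a uniform vector $a\in\mathbb F_2^\kappa$, with
$$f^x(\theta)=H\theta_v+a.$$

For (ii), fix $d$ coordinates of $\theta_v$. Then $f^x$ is uniform on an affine subspace. Its codimension is the dimension of the space of vectors $y$ for which $y^{\mathsf T}H$ is supported on the fixed coordinates.

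Suppose that this space contained two independent vectors. The union of the supports of their images would have size equal to half the sum of the weights of their three nonzero combinations. This exceeds $3\ell/5=d$, which is impossible. The codimension is therefore at most one, and (ii) follows.

For (i), we place the origin in the convex hull of a random sample, a device studied by Hayakawa et al. [14]. For $y\ne0$, let $W(y,v)$ be the set of sources of $v$ in the support of $y^{\mathsf T}H$. Then $|W(y,v)|\le d$ and
$$(-1)^{y\cdot f^x(\theta)}=(-1)^{y\cdot a}\prod_{i\in W(y,v)}(-1)^{\theta_i}.\tag{C.1}$$
Define a vector $\Psi(x)$ indexed by pairs $(y,W)$ with $y\ne0$ and $|W|\le d$. Its entry at $(y,W(y,v))$ is $(-1)^{y\cdot a}$, and its other entries are zero. Its dimension is at most $V=2^\kappa(n_0+1)^d$.

For each $v$, the average of $\Psi$ over $a$ is zero. Hence $P(\lambda\cdot\Psi\le0)\ge2^{-\kappa}$ for every $\lambda$. Draw $M=\lceil(4C_02^\kappa)^2V\rceil=O(n_0^d)$ independent keys. By (F1) and Markov's inequality, with probability at least $3/4$ every halfspace $\{\lambda\cdot\Psi\le0\}$ contains a sampled vector.

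In that event no hyperplane strictly separates the origin from the sample. So there are probability weights with $\sum_x\omega_x\Psi(x)=0$. By (C.1), all nontrivial characters of $f^x(\theta)$ then have $\omega$-mean zero, for every $\theta$. This proves (i). By Lemma 1, (iii) holds simultaneously with positive probability when $n_0$ is large.

*The graph.* By (F3), take a $\Delta$-regular graph of girth at least $m$ with $n\le4\Delta^m$ vertices. Choose the constants $\sigma_e$ independently and uniformly. For fixed vertex parameters and fixed $a$, the edges have value $a$ independently, each with probability $1/m$.

By (F4), property (iv) fails with probability at most $m^{n+1}\exp(-n\Delta/(6g^2m))$. This tends to zero as $\Delta\to\infty$.

A set of $s$ vertices spans at most $s\Delta/2$ edges. By (F4), the probability that some vertex set, with some parameters and some $a$, spans at least $3\Delta/m$ edges of value $a$ per vertex is at most
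$$m\sum_{s\ge1}\big(nm\,2^{-3\Delta/m}\big)^s.$$
This also tends to zero. Fix $\Delta$ and $\sigma$ for which neither failure occurs.

Every nonempty subgraph formed by edges of value $a$ now has a vertex of degree at most $6\Delta/m$. Assign to this vertex its incident edges, delete it, and repeat. This proves (v). □
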